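\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{On the Price of a Fixed Code in Timely Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that sends status updates by hybrid ARQ may choose the codeword length, the incremental redundancy (IR) and the waiting time of each update from the whole past. The largest reduction in average {\it age-of-information} that this freedom offers over one fixed code with no waiting is determined. Updates are sent one at a time, ACK/NACK feedback is immediate and error-free, decoding outcomes are independent across updates, and the last IR transmissions of any code may be omitted. The error probabilities are otherwise {\it arbitrary}. The best fixed code with no waiting is shown to be within a factor $\kappa$ of the best history-dependent policy. The constant $\kappa$ is given explicitly, satisfies $1.152<\kappa<1.168$, and is the smallest one that is valid for all error models and all numbers of IR transmissions. For codes without IR, the smallest such constant is $1.097\ldots$ It is also shown that, once the fixed code is optimized, idle waiting saves at most a fraction $\delta<2.2\%$ of the age, and the exact worst-case $\delta$ is found. A single error model, under which every cutoff time gives the same age, is extremal for both $\kappa$ and $\delta$.
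\end{abstract}

\section{Introduction}

A monitor that follows a process over a noisy link is well served only if its latest update was generated recently. The time since that generation is the {\it age-of-information} (AoI). Under hybrid ARQ (HARQ), the transmitter controls the age through the length of each codeword, the amount of incremental redundancy (IR) that follows it, the moment at which an update is abandoned, and the pause before the next one. Arafa, Banawan, Seddik and Poor \cite{abs} pose the joint optimization of these choices for general error models. They then restrict it to policies that use the same code for every update, and find the best waiting rule for two decoding attempts. How much the restriction costs is left open.

One group of related works also keeps the code, or the service mechanism, fixed. Reference \cite{sun} shows that waiting between updates can lower the age substantially. \cite{yates} analyzes fixed and unlimited redundancy over erasure channels. \cite{cloud} combines threshold waiting with a constant preemption time. \cite{wesel} and \cite{unified} optimize the IR lengths in the presence of processing or propagation delays.

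A second group lets the choice vary from one update to the next. Reference \cite{ceran} studies age-dependent HARQ decisions under a transmission budget. \cite{yao} shows that the optimal choice between two transmission rates is a threshold rule in the age, so that a fixed code need not be optimal. \cite{wegener} characterizes optimal open-loop schedules over a finite set of blocklengths. Closest to our setting, \cite{li1,li2} derive optimality equations for age-dependent preemption with general service times, and solve them numerically by policy iteration. These works describe the optimal policy of a given instance. We are not aware of an earlier sharp bound, valid for all error models, on how much such a policy gains. For the mean completion time of a restarted task, a fixed cutoff is exactly optimal \cite{luby}. We ask what replaces that theorem for the age.

In this paper, we answer this question for every family of HARQ codes in which the last IR transmissions may be omitted. The best fixed code, with no waiting, is within a factor $\kappa\in(1.152,1.168)$ of the optimum of the general problem of \cite{abs}. We give $\kappa$ exactly, and show that it cannot be lowered when the number of IR transmissions is unrestricted. We also find the exact worst-case gain of waiting over the best fixed code, which is below $2.2\%$, and the exact counterpart of $\kappa$ for codes without IR.

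The proofs normalize the age of the best fixed code and construct an error model that makes all the resulting constraints tight. This idea is borrowed from comparisons of simple and optimal auctions \cite{alaei}. Optimality is then certified by a relative value function, as is standard in average-cost control \cite{puterman}. The main work is to find one such function that serves all error models at once.

\section{System Model and Problem Formulation}

Updates are generated at will and sent one at a time. One bit takes one time unit, and ACK/NACK feedback is immediate and error-free. The age at any instant is the time since the generation of the latest decoded update.

A {\it code} is a pair $c=(F,\tau)$, where $0<\tau<\infty$ is the time at which an undecoded update is discarded, and $F(t)$ is the probability that it is decoded within $t$ time units. The function $F:[0,\tau]\to[0,1]$ is non-decreasing and right-continuous, with $F(0)=0$ and $F<1$ on $[0,\tau)$. Given the code, the outcome of an update is independent of the past.

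For example, take a HARQ code with $r$ IR transmissions, cumulative lengths $n_1<\dots<n_{r+1}=\tau$, and conditional success probabilities $q_1,\dots,q_{r+1}$, as in \cite{abs}. Then
\begin{align}
F(t)=1-\prod_{j:\,n_j\leq t}(1-q_j).
\end{align}
A code has {\it no IR} if $F=0$ on $[0,\tau)$.

The transmitter has a family $\mathcal{C}$ of codes, at least one of which has $F(\tau)>0$. Our only structural assumption is that $\mathcal{C}$ is {\it closed under truncation}: if $(F,\tau)\in\mathcal{C}$ and $t>0$ is in the support of $dF$, then $(F|_{[0,t]},t)\in\mathcal{C}$. For HARQ, this says that the last IR transmissions may be left out. The codes in $\mathcal{C}$ need not come from one mother code, and $r$ may be bounded or not. The family of all truncations of one service time distribution is also allowed. It models a server with cost-free preemption after a finite timeout.

Before each update, a {\it policy} picks a waiting time and a code from $\mathcal{C}$. The choice may be randomized and may depend on the whole past. The update is generated at the end of the wait. The $k$th {\it epoch} runs from the $(k-1)$th to the $k$th delivery. It has length $L_k$, area $Q_k$ under the age curve, and final age $Y_k$. We consider policies for which each epoch contains finitely many updates almost surely, $\E[Q_k]<\infty$, and $\sum_k\E[L_k]=\infty$. The problem is
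\begin{align} \label{opt_main}
\Delta^*\triangleq\inf_{\text{policies}}\ \limsup_{l\to\infty}\frac{\sum_{k=1}^l\E[Q_k]}{\sum_{k=1}^l\E[L_k]}.
\end{align}
This is the general problem of \cite{abs}, with waiting also permitted after a discarded update. The policies in our tightness examples do not use this extra permission.

\section{Fixed-Code Policies}

Let $S\leq\tau$ be the time for which an update occupies the channel. For $0<t\leq\tau$, define
\begin{align}
x(t)&\triangleq\int_0^t(1-F(t'))\,dt', \\
y(t)&\triangleq\int_0^t t'(1-F(t'))\,dt', \qquad \theta(t)\triangleq\frac{y(t)}{x(t)}.
\end{align}
We drop the argument when $t=\tau$, so that $x=\E[S]$ and $y=\frac12\E[S^2]$. We also put $p\triangleq F(\tau)$ and $\mu\triangleq x/p$. The next lemma carries the computation of \cite{abs} over to any code; see also \cite{cloud}.

\begin{lemma} \label{lem_fixed}
Let a code with $p>0$ be used for every update. With no waiting, the average age is $\mu+\theta$. If the transmitter waits $w(Y)$ after a delivery with age $Y$, the least average age is $\mu+v$. It is attained by $w(Y)=[v-Y]^+$, where $v\in(0,\theta]$ is the unique positive solution of
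\begin{align} \label{eq_v}
\E\left[\left([S-v]^+\right)^2\right]=v^2.
\end{align}
Equivalently,
\begin{align} \label{eq_v2}
x\cdot(\theta-v)=\int_0^v\left(t-x(t)\right)dt.
\end{align}
\end{lemma}

\begin{Proof}
Let $B$ be the busy time in an epoch. Conditioning on the first update gives $\E[B]=\mu$ and $p\,\E[B^2]=2y+2(1-p)\tau\mu$. Also, $p\,\E[Y]=x-(1-p)\tau$. Hence the zero-wait age is $\E[Y]+\E[B^2]/(2\E[B])=\mu+\theta$.

The left side of (\ref{eq_v}) is non-increasing in $v$, and $\E[(S-\theta)^2]=\theta^2$. Thus $v$ is unique and $v\leq\theta<\tau$. Expanding $\E[(S-v)^2]$ turns (\ref{eq_v}) into $x\cdot(\theta-v)=\frac12\E[([v-S]^+)^2]$, which is (\ref{eq_v2}). For any waiting function,
\begin{align}
&\E[Q]-(\mu+v)\E[L] \nonumber\\
&\quad=\mu(\theta-v)+\E\left[w(Y)(Y-v)+\tfrac12w(Y)^2\right] \nonumber\\
&\quad\geq\mu(\theta-v)-\tfrac12\E\left[([v-Y]^+)^2\right]=0,
\end{align}
because $Y$ has distribution function $F/p$. Equality holds for $w(Y)=[v-Y]^+$.
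\end{Proof}

With codeword length $n$ and one IR transmission of length $m$, waiting is useless exactly when $\theta\leq n$. This is the condition $n\geq m\sqrt{1-q_1}$ of \cite{abs}.

The best fixed-code ages, without and with waiting, are
\begin{align}
\rho_0\triangleq\inf_{c\in\mathcal{C}}\ (\mu+\theta), \qquad \rho_w\triangleq\inf_{c\in\mathcal{C}}\ (\mu+v).
\end{align}
Clearly, $\Delta^*\leq\rho_w\leq\rho_0$.

\section{History-Dependent Policies:\\Sharp Bounds} \label{sec_main}

We first construct a distribution $G$ all of whose truncations have $\mu+\theta=1$. Define two power series, $\varphi(\xi)=\sum_{j\geq1}\varphi_j\xi^j$ and $1/(1-\varphi(\xi))=\sum_{j\geq0}\gamma_j\xi^j$, by the recursion
\begin{align} \label{eq_rec}
\varphi_1=\frac32, \qquad \varphi_{j+2}=\frac{\gamma_j}{(j+2)(j+3)},\quad j\geq0.
\end{align}
Let $s>0$ solve $\varphi(s)=1$, and put $u\triangleq1-s$. For $0\leq\xi<s$, set
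\begin{align}
\vartheta(\xi)&\triangleq\varphi(\xi)-\xi, \qquad T(\xi)\triangleq\frac{d}{d\xi}\left(\xi\vartheta(\xi)\right), \\
G(T(\xi))&\triangleq\frac{\xi}{1-\vartheta(\xi)}. \label{eq_G}
\end{align}
We put $\vartheta(s)=u$, and $G=1$ beyond the range of $T$. Let
\begin{align}
X(t)&\triangleq\int_0^t(1-G(t'))\,dt', \\
I(a)&\triangleq\int_0^a\left(1-e^{t-a}\right)(1-G(t))\,dt.
\end{align}
Finally, let $b>0$ solve
\begin{align} \label{eq_b}
b-1+ue^{-b}=I(b),
\end{align}
and define
\begin{align} \label{eq_kappa}
g\triangleq ue^{-b}, \qquad \lambda\triangleq1-g, \qquad \kappa\triangleq1/\lambda.
\end{align}
The following lemma shows that these objects are well defined. Its proof is in Appendix~\ref{app_G}.

\begin{lemma} \label{lem_G}
The numbers $s$ and $b$ exist and are unique. Moreover:
\begin{enumerate}
\item $G$ is a distribution function with $G(t)=t+O(t^2)$ near $0$, mean $s$ and second moment $2su$. Each of its truncations has $\mu+\theta=1$ and $\mu\geq s$.
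\item $X(t)\geq t-t^2/2$ for $t\leq1$, and $\vartheta(\xi)\leq\frac12(1-\sqrt{1-2\xi})$ for $\xi\leq\frac12$.
\item $0.56<s<0.579$, $1.12<b<-\ln0.315$, and $b+s<2\lambda$.
\end{enumerate}
\end{lemma}

Part 3 gives $0.1326<g<0.1436$, and hence $1.152<\kappa<1.168$. Numerical integration, which no proof relies on, gives $s\approx0.576$ and $\kappa\approx1.155$.

We now state the main result. The inequalities in the three theorems below are proved in Appendices~\ref{app_adm}--\ref{app_noir}, and their tightness is proved in Section~\ref{sec_ex}.

\begin{theorem} \label{thm_main}
For every family $\mathcal{C}$ that is closed under truncation,
\begin{align}
\Delta^*\leq\rho_0\leq\kappa\,\Delta^*.
\end{align}
The supremum of $\rho_0/\Delta^*$ over such families of HARQ codes, with integer lengths and no common bound on $r$, equals $\kappa$.
\end{theorem}

Thus, minimizing the closed-form expression $\mu+\theta$ solves problem (\ref{opt_main}) to within the factor $\kappa$, whatever the error model. The next theorem isolates the part of the gap that waiting can recover. Let $\delta\in(0,u)$ be the unique solution of
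\begin{align} \label{eq_delta}
s\,\delta=\int_0^{u-\delta}\left(t-X(t)\right)dt.
\end{align}

\begin{theorem} \label{thm_wait}
We have $\delta<0.022$. For every family $\mathcal{C}$ that is closed under truncation,
\begin{align}
\rho_w\geq(1-\delta)\,\rho_0.
\end{align}
The infimum of $\rho_w/\rho_0$ over such families of HARQ codes, with integer lengths and no common bound on $r$, equals $1-\delta$.
\end{theorem}

Numerically, $\delta\approx0.019$. A large gain from waiting therefore indicates that the code has not been optimized. Theorems~\ref{thm_main} and~\ref{thm_wait} together place the supremum of $\rho_w/\Delta^*$ between $(1-\delta)\kappa>1.126$ and $\kappa$.

Without IR, waiting never helps a fixed code, and the constant is smaller. Let $b_0$ be the positive root of
\begin{align} \label{eq_b0}
b_0+\left(e^{2/3}-\tfrac23\right)e^{-b_0}=\tfrac53,
\end{align}
and let $\kappa_0\triangleq(1-e^{-b_0}/3)^{-1}=1.097\ldots$

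\begin{theorem} \label{thm_noir}
For every family of codes with no IR, $\rho_w=\rho_0\leq\kappa_0\,\Delta^*$. The supremum of $\rho_0/\Delta^*$ over such families with integer lengths equals $\kappa_0$.
\end{theorem}

\section{Worst-Case Error Models: Examples} \label{sec_ex}

We first note that closure under truncation cannot be dropped. Let $\mathcal{C}$ consist of one code with $n_1=1$, $n_2=1/\epsilon$, $q_1=1-\epsilon$ and $q_2=1$. By Lemma~\ref{lem_fixed}, $\rho_0\sim1/(4\epsilon)$ and $\rho_w\sim1/\sqrt{\epsilon}$ as $\epsilon\to0$.

We next show that $\kappa$ and $\delta$ are tight. Let $\mathcal{C}_N$ be the family of all HARQ codes with integer lengths and $F(n_j)=G(n_j/N)$. We measure time in units of $N$ bits. A code in $\mathcal{C}_N$ with cutoff $\tau$ has $p=G(\tau)$ and $F\leq G$. Its $x$ and $y$ are therefore at least those of the truncation of $G$ at $\tau$. For that truncation, $x^2/p-x+y=0$ and $x/p>\frac12$ by Lemma~\ref{lem_G}. Since $x^2/p-x$ increases for $x\geq p/2$, every code in $\mathcal{C}_N$ has $\mu+\theta\geq1$. That is, $\rho_0\geq1$.

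Let the {\it long} code attempt decoding after every bit, up to $N^2$ bits or until success is certain. As $N\to\infty$, it has $p\to1$, $x\to s$, $y\to su$ and $x(t)\to X(t)$. By (\ref{eq_v2}) and (\ref{eq_delta}), its age with optimal waiting tends to $s+u-\delta=1-\delta$. This proves tightness in Theorem~\ref{thm_wait}.

Let the {\it short} code have one bit and no IR. Consider the policy that never waits, uses the short code when the age $a$ is below $b$, and uses the long code otherwise. We evaluate it with the functions $h$, $k$ and $D$ of Appendix~\ref{app_main}.

The short code has $x=1/N$ and $p=x+O(x^2)$. Since $h'$ is Lipschitz and $h'(0)=\lambda$, (\ref{eq_D}) gives, uniformly in $a<b$,
\begin{align}
D(a)=x\cdot(k(a)-h(a))+O(x^2)=O(x^2).
\end{align}
For the long code, (\ref{eq_Db}) and (\ref{eq_H}) give $D(b)\to su-Hu+uI(b)=0$. On $[b,\infty)$, the slope of $D$ is $x-sp\to0$.

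Hence every update sent by the policy has $D(a)\leq\epsilon_N(1+a)x$, where $\epsilon_N\to0$. Such an update has mean duration $x$ and mean area at least $ax$. Summing over $l$ epochs gives
\begin{align}
(1-\epsilon_N)\sum_{k=1}^l\E[Q_k]\leq(\lambda+\epsilon_N)\sum_{k=1}^l\E[L_k]+h(Y_0).
\end{align}
Therefore $\Delta^*\leq\lambda+o(1)$, which proves tightness in Theorem~\ref{thm_main}.

For Theorem~\ref{thm_noir}, let $N$ be a multiple of $3$, and let a codeword of length $n\leq2N/3$ succeed with probability $2n/(2N-n)$. In units of $N$ bits, each of these codes has age $1$. The argument above applies with $n=1$ as the short code, $n=2N/3$ as the long code, and the parameters of Appendix~\ref{app_noir}. It gives $\Delta^*\leq1/\kappa_0+o(1)$.

In both cases, the worst-case gain comes from two codes. The transmitter tries short, unreliable codewords while the monitor is fresh, and switches to a reliable code once it is stale.

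\section{Conclusion}

For HARQ families that are closed under truncation, the worst-case loss of the best fixed code with no waiting, relative to all history-dependent policies, has been determined exactly. So have its counterpart without IR and the worst-case gain of waiting. Two constants remain only bracketed: the worst case of $\rho_w/\Delta^*$, and that of $\rho_0/\Delta^*$ under a given bound $r\geq1$ on the number of IR transmissions. The extremal models are specified through their success probabilities, and the gains on a particular channel may be much smaller.

\appendix

\subsection{Proof of Lemma~\ref{lem_G}} \label{app_G}

{\it Existence of $s$.} All coefficients in (\ref{eq_rec}) are positive. Let $P_n$ be the $n$th partial sum of $\varphi$, and let $s_0=0.56$. Suppose that $P_n(s_0)\leq1$, which holds for $n=1$. Then $P_n(\xi)\leq\xi/s_0$, and so $\sum_{j\leq n}\gamma_j\xi^j\leq1/(1-\xi/s_0)$, on $[0,s_0)$. By (\ref{eq_rec}),
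\begin{align}
P_{n+2}(s_0)&=\tfrac32s_0+\int_0^{s_0}\left(1-\frac{\xi}{s_0}\right)\xi\sum_{j\leq n}\gamma_j\xi^j\,d\xi \nonumber\\
&\leq\tfrac32s_0+\tfrac12s_0^2=0.9968.
\end{align}
By induction, $\varphi(s_0)<1$.

Let $s=\sup\{\xi:\varphi(\xi)<1\}\leq\frac23$. Monotone convergence gives $\varphi(s)\leq1$. On $[0,s)$, the recursion says that
\begin{align} \label{eq_ode}
T'(\xi)=1+\frac{\xi}{1-\xi-\vartheta(\xi)}, \qquad \vartheta(\xi)=\frac1\xi\int_0^\xi T.
\end{align}
If $\varphi(s)<1$, then $s$ is the radius of convergence. But (\ref{eq_ode}) is then a second-order analytic differential equation for $\xi\vartheta$ that is regular at $s$, so its solution extends analytically through $s$. This contradicts Pringsheim's theorem, by which a power series with non-negative coefficients is singular at its radius of convergence. Hence $\varphi(s)=1$ and $s>0.56$.

{\it Part 1.} The right side of (\ref{eq_G}) increases from $0$ to $1$. Both it and $T(\xi)$ equal $\xi+O(\xi^2)$. Equation (\ref{eq_ode}) reads $T'=1/(1-G(T))$, so $X(T(\xi))=\xi$. The truncation at $T(\xi)$ thus has $x=\xi$, $\theta=\vartheta(\xi)$ and $\mu=1-\vartheta(\xi)\geq s$. Letting $\xi\to s$ gives the moments.

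{\it Part 2.} We use a comparison principle. Let $t_1$ and $t_2$ be absolutely continuous on $[0,\xi_1]$ and vanish at $0$. Let their running averages $\vartheta_i$ satisfy $\xi+\vartheta_i(\xi)<1$. If $t_1$ satisfies the differential equation in (\ref{eq_ode}) with ``$\leq$'' and $t_2$ satisfies it with ``$\geq$'', then $t_1\leq t_2$.

Indeed, the right side of that equation is increasing and Lipschitz in $\vartheta$ over the relevant compact range. So $M(\xi)=\max_{[0,\xi]}[t_1-t_2]^+$ obeys $M(\xi)\leq C\int_0^\xi M$ for a constant $C$, and Gronwall's inequality gives $M=0$.

Take $t_1=T$ and $t_2=1-\sqrt{1-2\xi}$, with $\xi_1<\frac12$. Then $\xi=t_2(1-t_2/2)$, and $\vartheta_2\leq t_2/2$ by convexity. Hence $\xi/(1-\vartheta_2)\leq t_2$, and
\begin{align}
1+\frac{\xi}{1-\xi-\vartheta_2}\leq\frac1{1-t_2}=t_2'.
\end{align}
So $T\leq t_2$, which gives both claims.

{\it Upper bound on $s$.} The recursion gives
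\begin{align}
(\varphi_1,\dots,\varphi_4)&=\left(\tfrac32,\tfrac16,\tfrac18,\tfrac{29}{240}\right), \nonumber\\
(\gamma_0,\dots,\gamma_3)&=\left(1,\tfrac32,\tfrac{29}{12},4\right).
\end{align}
Thus $\gamma_j\geq0.864(5/3)^j$ for $j\leq3$. This extends to all $j$ by induction, since $\gamma_j\geq\sum_{i\leq4}\varphi_i\gamma_{j-i}$ and $\sum_{i\leq4}\varphi_i(0.6)^i=1.00266$. Put $\zeta=\xi/0.6$. Using the exact $\gamma_0$ and $\gamma_1$, and the bound for $j\geq2$, we get
\begin{align}
\varphi(\xi)\geq\ &\tfrac32\xi+\tfrac{0.136}{6}\xi^2+0.005\xi^3 \nonumber\\
&+0.31104\left(1-\frac\zeta2+\frac{1-\zeta}{\zeta}\ln(1-\zeta)\right), \label{eq_philb}\\
T(\xi)\geq\ &0.28896\zeta+0.02448\zeta^2+0.00432\zeta^3 \nonumber\\
&-0.31104\ln(1-\zeta)\triangleq\ln Z(\zeta). \label{eq_Tlb}
\end{align}
At $\xi=0.579$, the right side of (\ref{eq_philb}) exceeds $1.0002$. So $s<0.579$, and $0.421<u<0.44$.

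{\it Bounds on $b$.} Let $f(a)=a-1+ue^{-a}-I(a)$. Then $f(0)<0$, $f(\infty)=\infty$, and $f'>1-u-s=0$. So $b$ exists and is unique.

Since $[1-e^{t-a}]^+$ is non-increasing in $t$, Part 2 and integration by parts give, for $a\geq1$,
\begin{align}
I(a)\geq\int_0^1(1-e^{t-a})(1-t)\,dt=\tfrac12-(e-2)e^{-a}.
\end{align}
Hence $f(1.12)\leq-0.38+(e-1.56)e^{-1.12}<-0.002$, and $b>1.12$.

Let $b_1=-\ln0.315=1.15518\ldots$ The substitution $t=T(\xi)$ and (\ref{eq_Tlb}) give
\begin{align}
I(b_1)\leq0.6\int_0^1\left[1-0.315\,Z(\zeta)\right]^+d\zeta.
\end{align}
The function $Z$ is increasing and convex, so the midpoint rule bounds its integral from below. The following values are rounded down.
\begin{center}
\begin{tabular}{cc|cc}
interval & $Z$ at midpoint & interval & $Z$ at midpoint\\ \hline
$[0,.2]$ & 1.0638 & $[.68,.78]$ & 1.8831\\
$[.2,.4]$ & 1.2213 & $[.78,.86]$ & 2.2015\\
$[.4,.56]$ & 1.4165 & $[.86,.90]$ & 2.5489\\
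$[.56,.68]$ & 1.6332 & $[.90,.93]$ & 2.8718
\end{tabular}
\end{center}
They give $\int_0^{0.93}Z>1.4321$. Also, $3.066<Z(0.93)<1/0.315<Z(0.94)$. Therefore
\begin{align}
I(b_1)<0.6\,(0.93-0.315\cdot1.4321+0.00035)<0.2876.
\end{align}
On the other hand, $b_1-1+0.315u>0.2877$. So $f(b_1)>0$, and $b<b_1$.

Finally, $b+s-2\lambda=b+s-2+2(1-s)e^{-b}$ is increasing in each of $b$ and $s$ over the ranges found. It is thus less than $1.1552+0.579-2+0.842\cdot0.315<0$.

\subsection{Admissible and Tight Codes} \label{app_adm}

The inequalities in the theorems are trivial if $\rho_0=0$. We therefore scale time so that $\rho_0=1$. Call a code, whether or not it belongs to $\mathcal{C}$, {\it admissible} if
\begin{align} \label{eq_adm}
F(t)\,(1-\theta(t))\leq x(t), \qquad 0<t\leq\tau.
\end{align}
Call it {\it tight} if, in addition, equality holds at $\tau$. A tight code has $\mu=1-\theta$.

Every code in $\mathcal{C}$ is admissible. To see this, suppose $F(t)>0$, and let $t_0$ be the last point of the support of $dF$ in $(0,t]$. The truncation at $t_0$ lies in $\mathcal{C}$ and has age at least $1$. This is (\ref{eq_adm}) at $t_0$, and it implies $x(t_0)\geq F(t_0)(1-t_0)$. On $[t_0,t]$, $F$ is constant, and the derivative of $x^2-F\cdot(x-y)$ at $t'$ is $(1-F)(2x(t')-F+Ft')\geq0$. So (\ref{eq_adm}) holds at $t$.

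The function $x(t)+\theta(t)$ is continuous and increases strictly from $0$. Hence each admissible code has a tight {\it reduction}, defined as follows.
\begin{itemize}
\item If $x+\theta\leq1$, keep $\tau$ and raise $p$ to $x/(1-\theta)$.
\item Otherwise, cut the code at the time $t$ with $x(t)+\theta(t)=1$, and set $p=1$ there.
\end{itemize}
In both cases, $F$ is unchanged before the new cutoff.

\begin{lemma} \label{lem_tight}
Every tight code has the following properties.
\begin{enumerate}
\item $x(t)\geq X(t)$ for $t\leq\tau$, and $\theta\leq\vartheta(x)$ if $x\leq s$.
\item $\theta\leq u$ and $\theta/x\leq u/s$.
\item $2\theta(1-\theta)\leq x\leq2\theta$, i.e., $2\theta\leq p\leq2\theta/(1-\theta)$.
\item $F(t)\,(1-t/2)\leq t$ for $t\leq\tau$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $t_1(\xi)$ be the inverse of $t\mapsto x(t)$. Its derivative is $1/(1-F(t_1))$ almost everywhere, and its running average is $\vartheta_1=\theta(t_1)$. For $\xi<x$, we have $\xi+\vartheta_1<1$. By (\ref{eq_adm}), $t_1$ satisfies (\ref{eq_ode}) with ``$\leq$''. The comparison principle gives $t_1\leq T$ on $[0,\min(x,s))$, which proves Part 1.

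If $x\leq s$, Part 2 follows from Part 1 and the convexity of $\vartheta$. If $x>s$, it follows from $\theta\leq1-x$.

Since $t_1(\xi)\geq\xi$, we have $\theta\geq x/2$. The other inequality in Part 3 is trivial for $x\geq\frac12$. For $x<\frac12$, it follows from Part 1 and Part 2 of Lemma~\ref{lem_G}.

Part 4 follows from (\ref{eq_adm}), because $x(t)\leq t$, and $\theta(t)\leq t/2$ as $1-F$ is non-increasing.
\end{Proof}

\subsection{Proof of the Bound in Theorem~\ref{thm_main}} \label{app_main}

{\it Step 1: the relative value function.} For $a\geq0$, define
\begin{align}
\psi(a)&\triangleq u\left[1-e^{a-b}\right]^+, & \eta(a)&\triangleq\int_0^a\psi, \\
h(a)&\triangleq sa+\eta(a), & k(a)&\triangleq a-\lambda+h'(a).
\end{align}
The function $h$ is increasing, and $0\leq h(a)\leq a$. On $[0,b]$, we have $k(a)=h(a)=a-g(e^a-1)$. Beyond $b$, $k$ increases. Hence $k\geq0$. By (\ref{eq_b}),
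\begin{align} \label{eq_H}
H\triangleq h(b)=b+s-\lambda=s+I(b).
\end{align}

Consider an update sent at age $a$. Let $D(a)$ be the expectation of its area, minus $\lambda$ times its duration, plus the change in $h(\text{age})$. The mean area is $ax+y$. The next age is $S$ after a success and $a+\tau$ after a failure. Since $\E[h(S)]=\int_0^\tau h'(1-F)$,
\begin{align} \label{eq_D}
D(a)=\ &ax+\int_0^\tau k(t)(1-F(t))\,dt \nonumber\\
&+(1-p)\left(h(a+\tau)-h(\tau)\right)-h(a).
\end{align}
In particular,
\begin{align} \label{eq_Db}
D(b)=y-H\cdot(p-x)+\int_0^\tau\psi(t)\left(p-F(t)\right)dt.
\end{align}

We will show that $D(a)\geq0$ for every admissible code and every $a\geq0$. Because $k\geq0$ and $h$ is increasing, passing to the reduction does not increase (\ref{eq_D}). So we may assume that the code is tight.

{\it Step 2: eliminating the age.} Put
\begin{align}
m\triangleq1-\theta/u, \qquad z\triangleq pm,
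\end{align}
so that $x-sp=p(u-\theta)=uz\geq0$. Differentiating (\ref{eq_D}) gives
\begin{align}
D'(a)=uz+(1-p)\psi(a+\tau)-\psi(a).
\end{align}
Thus $D$ is non-decreasing on $[b,\infty)$.

Now let $a=b-t$ with $t\geq0$. If $t\leq\tau$, then $D'=u(z-1+e^{-t})$. If $t\geq\tau$, then
\begin{align} \label{eq_far}
D'=x-p+ue^{-t}\left(1-(1-p)e^\tau\right).
\end{align}
The right side of (\ref{eq_far}) is affine in $e^{-t}$, and it tends to $x-p\leq0$ as $t\to\infty$. It is also non-positive at $t=\tau$. Indeed, $\theta\geq x/2$ gives $p\geq x+x^2/2$, and since $s\geq u$ and $x\leq\tau$,
\begin{align}
uz\leq ux-\tfrac12sx^2\leq u\left(x-\tfrac12x^2\right)\leq u(1-e^{-\tau}).
\end{align}
So $D'\leq0$ whenever $t\geq\tau$. It follows that, for all $a\geq0$,
\begin{align} \label{eq_elim}
D(a)&\geq D(b)-u\int_0^\infty\left[z-1+e^{-t}\right]^+dt \nonumber\\
&=D(b)-u\left(z+(1-z)\ln(1-z)\right) \nonumber\\
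&\geq D(b)-\frac{uz^2}{2-z}\triangleq\Gamma.
\end{align}
The last step uses $\ln(1+q)\geq2q/(2+q)$, which holds for $q\geq0$, at $q=z/(1-z)$. It remains to show that $\Gamma\geq0$.

{\it Step 3: the case $\theta\leq0.3$.} The integral in (\ref{eq_Db}) equals $\int_0^p\eta(F^{-1}(q))\,dq$, where $F^{-1}$ is the quantile function. By Part 4 of Lemma~\ref{lem_tight}, $F^{-1}(q)\geq2q/(2+q)$. On $[0,b]$, we have $\eta(t)=ut-g(e^t-1)$. The logarithmic inequality above therefore gives
\begin{align}
\eta\left(F^{-1}(q)\right)\geq\frac{2uq}{2+q}-gq.
\end{align}
Jensen's inequality for the density $2q/p^2$ on $[0,p]$ gives $\int_0^p\frac{2q}{2+q}\,dq\geq\frac{3p^2}{6+2p}$.

Next, $H<\lambda$ by (\ref{eq_H}) and Part 3 of Lemma~\ref{lem_G}. Hence
\begin{align}
y-H\cdot(p-x)=p\,\theta\,(1-\theta-H)\geq p\,\theta\,(g-\theta).
\end{align}
Altogether, $\Gamma/p\geq R(p)$, where
\begin{align}
R(p)\triangleq\frac{3up}{6+2p}-g\left(\frac p2-\theta\right)-\theta^2-\frac{upm^2}{2-pm}.
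\end{align}
For fixed $\theta$, $R$ is concave. By Part 3 of Lemma~\ref{lem_tight}, it suffices to check $p=2\theta$ and $p=2\theta/(1-\theta)$. We use $um=u-\theta$, $u<0.44$ and $0.287\leq m\leq1$.

At the first endpoint,
\begin{align}
\frac{R}{\theta^2}&=\frac{m(1-um)}{1-\theta m}-\frac{2u}{3+2\theta} \nonumber\\
&\geq m(1-um)-\frac{2u}{3+2\theta}.
\end{align}
The last expression is concave in $\theta$. It equals $1-5u/3>0$ at $\theta=0$, and it exceeds $0.250-0.245$ at $\theta=0.3$.

At the second endpoint,
\begin{align}
\frac{R}{\theta^2}=\frac{m(1-u-um)}{1-\theta-\theta m}+\left(\frac{u}{3-\theta}-\frac{g}{1-\theta}\right).
\end{align}
The first term is at least $m(0.56-0.44m)\geq0.12$. Since $g<u/3$, the second is at least $-2u\theta/((3-\theta)(3-3\theta))>-0.05$. So $\Gamma\geq0$.

{\it Step 4: the case $\theta\geq0.3$.} Extend $x(t)$ to $t>\tau$ as a linear function with slope $1-p$, and call the result $\tilde x(t)$. We claim that $\tilde x\geq X$ everywhere.

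For $t\leq\tau$, this is Part 1 of Lemma~\ref{lem_tight}. For $t>\tau$, it is trivial if $x\geq s$. If $x<s$, then $X$ reaches the value $x$ at time $T(x)\geq\tau$. From then on, its slope is at most $1-x/(1-\vartheta(x))\leq1-p$. This proves the claim.

Since $\psi$ is non-increasing and vanishes beyond $b$, we get $\int\psi\,d\tilde x\geq\int\psi\,dX=uI(b)$. That is,
\begin{align}
\int_0^\tau\psi(t)(p-F(t))\,dt\geq uI(b)-(1-p)\eta(b).
\end{align}
We substitute this in (\ref{eq_Db}), together with $I(b)=H-s$, $\eta(b)=H-sb$, $y=x-x\mu$ and $H=b+s-1+g$. The result is
\begin{align} \label{eq_large}
D(b)&\geq y-su+H\cdot(x-s)+(1-p)sb \nonumber\\
&=p(u-\theta)(b-\mu)-g\cdot(s-x).
\end{align}

By Lemma~\ref{lem_tight}, $p\geq0.6$ and $x\geq0.42$. By Lemma~\ref{lem_G}, $\vartheta(0.42)\leq0.3$. If $x\leq s$, then $\theta\leq\vartheta(x)$, and the convexity of $\vartheta$ on $[0.42,s]$ gives
\begin{align}
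s-x\leq(u-\theta)\,\frac{s-0.42}{0.7-s}.
\end{align}
This is trivially true if $x>s$. The function $(1-s)(s-0.42)/(0.7-s)$ is increasing on $[0.56,0.579]$, where it is less than $0.5533$. Hence
\begin{align}
g\cdot(s-x)\leq0.5533\,e^{-1.12}(u-\theta)\leq0.181\,(u-\theta).
\end{align}
Also, $b-\mu\geq0.42$ and $m\leq0.32$. So (\ref{eq_elim}) and (\ref{eq_large}) give
\begin{align}
\Gamma\geq(u-\theta)\left(0.42p-\frac{0.32p^2}{2-0.32p}-0.181\right).
\end{align}
The last factor is concave in $p$. It exceeds $0.007$ at $p=0.6$ and $0.048$ at $p=1$. So $\Gamma\geq0$ in this case too.

{\it Step 5: summing over a policy.} Consider the process
\begin{align}
\text{(area so far)}-\lambda\cdot\text{(time so far)}+h(\text{age}),
\end{align}
observed at the end of each update. A wait $w$ from age $a$ changes it by $\int_a^{a+w}k\geq0$. An update changes it by $D\geq0$ in conditional expectation.

Within an epoch, its change is bounded in absolute value by the integrable variable $Q_k+2L_k+Y_{k-1}$. Optional stopping and dominated convergence therefore give
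\begin{align}
\E[Q_k]-\lambda\E[L_k]\geq\E[h(Y_{k-1})]-\E[h(Y_k)].
\end{align}
Let $A_l=\sum_{k\leq l}\E[Q_k]$. Since $h(Y_l)\leq L_l\leq\sqrt{2Q_l}$, summing gives
\begin{align}
A_l+\sqrt{2A_l}\geq\lambda\sum_{k\leq l}\E[L_k].
\end{align}
The right side tends to infinity, so the policy has average age at least $\lambda$. Hence $\Delta^*\geq\lambda=\rho_0/\kappa$.

\subsection{Proof of the Bounds in Theorem~\ref{thm_wait}} \label{app_wait}

Let $\Xi(t)=\int_0^{[t]^+}(t'-X(t'))\,dt'$. This function is convex and non-decreasing. By Lemma~\ref{lem_G}, $\Xi(t)\leq t^3/6$ on $[0,1]$. So (\ref{eq_delta}) gives $3.36\,\delta\leq(0.44-\delta)^3$, which forces $\delta<0.022$.

Passing to the reduction of a code does not increase $\mu$. It does not increase $S$ either, and so, by (\ref{eq_v}), it does not increase $v$. We may thus assume that the code is tight. Then $\mu+v=1-(\theta-v)$.

Suppose that $\theta-v>\delta$. By (\ref{eq_v2}) and Parts 1 and 2 of Lemma~\ref{lem_tight},
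\begin{align}
\theta-v\leq\frac{\Xi(v)}{x}\leq\frac us\cdot\frac{\Xi(\theta-\delta)}{\theta}\leq\frac{\Xi(u-\delta)}{s}=\delta.
\end{align}
The third inequality holds because $t\mapsto\Xi(t-\delta)$ is convex and vanishes at $0$, and $\theta\leq u$. This is a contradiction, so $\mu+v\geq1-\delta$.

\subsection{Proof of the Bound in Theorem~\ref{thm_noir}} \label{app_noir}

A code of length $n$ with no IR has $S=n$, so $v=\theta=n/2$. Hence $\rho_w=\rho_0$. After the scaling of Appendix~\ref{app_adm}, its reduction again has no IR, with $n\leq\frac23$ and $p=2n/(2-n)$.

Repeat Appendix~\ref{app_main} with $s=\frac23$, $u=\frac13$, and $G$ replaced by a unit mass at $\frac23$. Equation (\ref{eq_b}) becomes (\ref{eq_b0}), so $\lambda=1/\kappa_0$. Steps 1, 2 and 5 use only (\ref{eq_b}), $s\geq u$ and $x/2\leq\theta\leq u$. They therefore remain valid.

By (\ref{eq_Db}),
\begin{align}
D(b)=pn\left(\frac{1-H}{2}-\frac n4+\frac{\eta(n)}{n}\right).
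\end{align}
The term in parentheses vanishes at $n=\frac23$, because $\eta(\frac23)=uI(b)=(H-\frac23)/3$. Since $\eta(n)/n$ is non-increasing, that term is at least $(\frac23-n)/4=m/6$. So $D(b)\geq nz/6$, and
\begin{align}
\Gamma\geq\frac z6\left(n-\frac{2z}{2-z}\right).
\end{align}
This is non-negative, since $z=n(2-3n)/(2-n)\leq2n/(2+n)$. Step 5 then gives $\Delta^*\geq\rho_0/\kappa_0$.

\end{document}
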